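\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddiv}{\operatorname{div}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\bfseries The optimal modulus of continuity of GMRES residuals under domain perturbations for convection-diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

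\begin{abstract}
Consider Dirichlet problems with bounded divergence-free convection, solved by GMRES in the energy norm with the symmetric part as preconditioner. Francesconi, Kar\'atson, Lados and Rowlett proved that an eigenvalue bound for the residuals depends continuously on the domain. We prove that the residual norms themselves do, and we determine the modulus of continuity. The trial spaces may be $H^1_0$ of arbitrary open subsets of a box in $\R^n$, or conforming finite element spaces. Let $\delta$ be the $L^2$ Hausdorff distance between the energy unit balls of two such spaces, normalized by the initial residual, and let $\rho$ bound the norms of the two preconditioned convection operators. Uniformly in the iteration index, the relative residual norms differ by $O(\delta)$ if $\rho\le1$, and by at most $\delta^{1-(n\log\rho+o(1))/\log\log(1/\delta)}$ if $\rho>1$. The constant $n\log\rho$ is optimal for every $n\ge2$ and $\rho>1$. Conversely, if the convection is not identically zero on the limit domain, convergence of the first relative residual for all right-hand sides forces $\gamma$-convergence. We also estimate $\delta$ for uniformly Lipschitz domains with Lipschitz diffusion, and for planar domains with a bounded number of holes. The discrete results require no convexity.
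\end{abstract}

\section{Introduction}

A convection-diffusion equation is seldom solved on a single, exactly known domain. Meshing changes the boundary, and shape optimization produces long sequences of similar geometries. One would like the iterative solver to behave in nearly the same way on all of them, and to know how large the differences can be.

Francesconi, Kar\'atson, Lados and Rowlett \cite{FKLR} studied this question for divergence-free convection and GMRES/GCR preconditioned by the symmetric part. Superlinear estimates for the relative residual norms $R_k$ led them to the quantities
\begin{equation}\label{qk}
q_k(\Omega)=\prod_{j=1}^k\bigl(1+\tilde K\lambda_j(\Omega)\bigr)^{-1/2},
\end{equation}
where $\tilde K>0$ is a constant and $\lambda_j(\Omega)$ are the Dirichlet eigenvalues of the diffusion operator. Their main theorem states that $\Omega\mapsto(q_k(\Omega))_k$ is continuous from $\gamma$-convergence into $\ell^\infty$. This covers Hausdorff convergence in the classes of Chenais \cite{Chenais} and \v{S}ver\'ak \cite{Sverak}. They also prove convergence of the finite element eigenvalues for deformed spaces and for refined meshes on convex polygons. Continuity of an upper bound does not imply continuity of the quantity it bounds, and for $R_k$ itself the evidence in \cite{FKLR} is numerical.

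In this paper we treat $R_k$ directly, in the same setting and in exact arithmetic. We compare two arbitrary closed subspaces $V,W$ of $H^1_0(B)$, where $B\subset\R^n$ is a box, so that one statement covers both domains and meshes. Let $d(V,W)$ be the Hausdorff distance in $L^2$ between their energy unit balls; on domains it metrizes $\gamma$-convergence. Put $\delta=d(V,W)\|f\|_{L^2}/\|r_0\|_S$, where $f$ is the right-hand side and $r_0\ne0$ is the initial residual on $V$. Let $\rho$ bound the norms of the two preconditioned convection operators. Our main result, Theorem~\ref{main}, gives
\begin{equation}\label{intro}
\sup_{k}|R_k(V)-R_k(W)|\le
\begin{cases}
C\delta, & \rho\le1,\\[1mm]
\delta^{\,1-\frac{n\log\rho+o(1)}{\log\log(1/\delta)}}, & \rho>1,
\end{cases}
\qquad\text{as }\delta\to0 .
\end{equation}
Theorem~\ref{sharp} shows that the second modulus is attained, with the constant $n\log\rho$, by a translated box. Thus $\rho=1$ is the exact threshold for a general Lipschitz estimate. The bound \eqref{qk} does not detect this threshold, since it is always Lipschitz in $d$. Theorem~\ref{converse} shows that $\gamma$-convergence is also necessary for convergence of the residual curves for all $f$, unless the convection vanishes on the limit domain.

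Let us indicate the closest earlier work besides \cite{FKLR}. Superlinear and mesh-independent upper bounds appear in \cite{Moret,AK,Blechta} and, recently, in \cite{NCL}; they do not compare two residual curves. Convergence of a fixed Krylov iterate under mesh refinement was shown for a boundary integral equation in \cite{CN}. Sifuentes, Embree and Morgan \cite{SEM} bound the effect of a small matrix perturbation on GMRES by inserting the unperturbed residual polynomial into the perturbed problem; see also \cite{CSE}. We start from the same idea. Their constant involves the size of that polynomial on a pseudospectrum, and their perturbation is small in norm on a fixed space. Here the space changes, and we need to control the polynomial for all $k$. We do so by observing that the recurrence of Concus, Golub and Widlund \cite{CG,Widlund} consists of convex combinations, and by running it on the right-hand sides in $L^2$, a space that does not depend on the domain. Our geometric estimates adapt known techniques, which are credited where they are used.

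Section~\ref{s2} describes the iteration and the distance $d$. Section~\ref{s3} contains the main theorem, its sharpness and the converse. Section~\ref{s4} bounds $d$ in terms of geometry and mesh size, and Section~\ref{s5} collects conclusions.

\section{Iterative solution on a varying trial space}\label{s2}

\subsection{The problem and its discretization}

Let $B\subset\R^n$, $n\ge2$, be a bounded open box and let $H=H^1_0(B)$. Functions are real and are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(B)$. For open sets $\Omega\subset B$ and $f\in L^2(B)$ we consider
\[
-\ddiv(G\nabla u)+\bw\cdot\nabla u=f\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0,
\]
under the following standing assumptions:
\begin{itemize}
\item[(i)] $G\in L^\infty(B;\R^{n\times n})$ is symmetric, and $G\xi\cdot\xi\ge m|\xi|^2$ a.e.\ for some $m>0$;
\item[(ii)] $\bw\in L^\infty(B;\R^n)$ is not identically zero, and $\ddiv\bw=0$ in distributions.
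\end{itemize}
Put $\langle u,v\rangle_S=\int G\nabla u\cdot\nabla v$, $Eu=\bw\cdot\nabla u$ and $K_1=\|\bw\|_{L^\infty}/\sqrt m$. Then
\begin{equation}\label{E}
(Eu,v)=-(u,Ev),\qquad \|Eu\|\le K_1\|u\|_S\qquad(u,v\in H).
\end{equation}

A \emph{trial space} is a closed subspace $V\subset H$, with the inner product $\langle\cdot,\cdot\rangle_S$. When $V=H^1_0(\Omega)$, we often write $\Omega$ in place of $V$. Define $T_V:L^2(B)\to V$ by $\langle T_V\phi,v\rangle_S=(\phi,v)$ for all $v\in V$. Its range is dense in $V$, and it is compact, self-adjoint and nonnegative on $L^2(B)$. We use the seminorm
\begin{equation}\label{N}
N_V(\phi):=\|T_V\phi\|_S=(T_V\phi,\phi)^{1/2}=\sup\{(\phi,v):\ v\in V,\ \|v\|_S\le1\}.
\end{equation}
The decreasingly ordered eigenvalues of $T_V$ are $\sigma_j(V)^2=1/\lambda_j(V)$, where $\lambda_j(V)$ are the continuous or discrete Dirichlet eigenvalues; we set $\sigma_j(V)=0$ for $j>\dim V$. With $\sigma_j:=\sigma_j(H)$, the min-max principle gives
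\[
N_V(\phi)\le\sigma_1\|\phi\|,\qquad \sigma_j(V)\le\sigma_j\asymp j^{-1/n}.
\]
From \eqref{E} and \eqref{N},
\begin{equation}\label{NE}
N_V(Eu)\le K_1\|u\|\qquad(u\in H).
\end{equation}

The preconditioned Galerkin equation is $(I-L_V)u=T_Vf$, where $L_V:=-T_VE|_V$. For a finite element space, $I-L_V$ is represented by the matrix $S_h^{-1}A_h$ of \cite{FKLR}. The operator $L_V$ is skew-adjoint on $V$. By \eqref{NE} and the min-max principle it is compact, and its singular values satisfy $s_j(L_V)\le K_1\sigma_j(V)$. We set
\[
\rho(V):=\|L_V\|\le P:=K_1\sigma_1,\qquad \kappa:=\frac{P^2}{1+P^2},\qquad \mu_k:=\prod_{j=1}^kK_1\sigma_j .
\]

\subsection{The GMRES/GCR residuals and their polynomials}

With zero initial guess, GMRES or GCR in the energy inner product produces residuals $r_k(V)$ with $r_0=T_Vf$ and
\begin{equation}\label{gmres}
\|r_k(V)\|_S=\min\{\|q(L_V)r_0\|_S:\ \deg q\le k,\ q(1)=1\}.
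\end{equation}
Let $R_k(V)=\|r_k(V)\|_S/\|r_0\|_S$, with $R_k(V)=0$ if $r_0=0$. For $r\in V\setminus\{0\}$, skew-adjointness gives
\begin{equation}\label{onestep}
\min_{\alpha\in\R}\frac{\|r-\alpha(I-L_V)r\|_S^2}{\|r\|_S^2}=\frac{x}{1+x},\qquad x=\frac{\|L_Vr\|_S^2}{\|r\|_S^2}.
\end{equation}
In particular $R_{k+1}\le\sqrt\kappa\,R_k$.

The next lemma collects the properties of the Lanczos process that we need. The recurrence is that of \cite{CG,Widlund}. Part (a) is the usual relation between Galerkin and minimal residuals \cite{EE}, and the proof of (c) is the determinant argument of \cite{Moret}.

\begin{lemma}\label{lanczos}
Let $L=L_V$ and $r_0=T_Vf$. There are numbers $\theta_j\in[0,\kappa]$, with $\theta_0=0$, such that the polynomials
\begin{equation}\label{rec}
\psi_{-1}=0,\qquad\psi_0=1,\qquad\psi_{j+1}(z)=(1-\theta_j)z\psi_j(z)+\theta_j\psi_{j-1}(z)
\end{equation}
and the numbers $\nu_j=\|\psi_j(L)r_0\|_S$ have the following properties.
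\begin{itemize}
\item[(a)] The vectors $\psi_j(L)r_0$ are mutually orthogonal, and the minimum in \eqref{gmres} is attained at a convex combination of $\psi_0,\dots,\psi_k$.
\item[(b)] $\sum_{j\ge0}\nu_j\le(1+2P+2P^3)\nu_0$.
\item[(c)] $R_k(V)\le\mu_k$ for all $k\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $r_0\neq0$. Define
\begin{equation}\label{monic}
\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_{j+1}(z)=z\pi_j(z)+b_j^2\pi_{j-1}(z),\qquad v_j=\pi_j(L)r_0,
\end{equation}
where $b_j=\|v_j\|_S/\|v_{j-1}\|_S$ if $v_{j-1}\ne0$ and $b_j=0$ otherwise. Since $L$ is skew-adjoint, induction shows that the $v_j$ are mutually orthogonal. If one of them vanishes, so do all later ones. The nonzero ones, normalized as $x_j=v_j/\|v_j\|_S$, satisfy
\begin{equation}\label{tri}
Lx_{j-1}=b_jx_j-b_{j-1}x_{j-2}.
\end{equation}
Hence $b_j\le P$. From \eqref{monic},
\begin{equation}\label{pione}
\pi_{j+1}(1)\ge\pi_j(1)\ge1,\qquad \pi_{j+1}(1)\ge(1+b_j^2)\pi_{j-1}(1).
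\end{equation}
So $\psi_j=\pi_j/\pi_j(1)$ satisfies \eqref{rec} with $\theta_j=b_j^2\pi_{j-1}(1)/\pi_{j+1}(1)\le\kappa$, and $\nu_j=b_1\cdots b_j\,\nu_0/\pi_j(1)$.

(a) A polynomial admissible in \eqref{gmres} has the form $q=\sum_{j\le k}\alpha_j\psi_j$ with $\sum\alpha_j=1$, and $\|q(L)r_0\|_S^2=\sum\alpha_j^2\nu_j^2$. Replacing $\alpha_j$ by $|\alpha_j|/\sum_l|\alpha_l|$ does not increase this sum.

(b) For $j\ge1$, \eqref{pione} gives $\pi_j(1)^2\ge\pi_j(1)\pi_{j-1}(1)\ge\prod_{l=1}^{j-1}(1+b_l^2)$. Thus $\nu_j\le P\kappa^{(j-1)/2}\nu_0$. Now sum over $j$, using $(1-\sqrt\kappa)^{-1}\le2(1+P^2)$.

(c) We have $R_k\le\nu_k/\nu_0\le b_1\cdots b_k$. If this product is nonzero, then by \eqref{tri} it is the determinant of the triangular matrix $(\langle Lx_{j-1},x_l\rangle_S)_{j,l=1}^k$. A $k\times k$ determinant formed in this way from two orthonormal systems is at most $s_1(L)\cdots s_k(L)$ \cite[Lemma 2.11.13]{Pietsch}, and this product is at most $\mu_k$.
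\end{proof}

\subsection{A distance between trial spaces}

We define
\[
d(V,W):=\sup_{\|\phi\|\le1}|N_V(\phi)-N_W(\phi)|.
\]
By \eqref{N}, $N_V$ is the support function of the energy unit ball of $V$, so $d$ is the $L^2$ Hausdorff distance between the two balls. A related distance, defined through orthogonal projections, was used in \cite{Kozlov}.

Recall that $\Omega_i$ \emph{$\gamma$-converges} to $\Omega$ if $T_{\Omega_i}\phi\to T_\Omega\phi$ in $L^2$ for every $\phi$. This notion does not depend on $G$ \cite[Section 3.3]{FKLR}. Below, norms of the operators $T_V$ are taken on $L^2(B)$.

\begin{lemma}\label{metric}
\begin{itemize}
\item[(a)] $d(V,W)^2\le\|T_V-T_W\|\le2\sigma_1d(V,W)$, and $|\sigma_j(V)-\sigma_j(W)|\le d(V,W)$ for all $j$.
\item[(b)] The set of all operators $T_V$ is relatively compact in norm. Consequently $d(V_i,V)\to0$ if and only if $N_{V_i}(\phi)\to N_V(\phi)$ for every $\phi$. For open sets, this is equivalent to $\gamma$-convergence.
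\end{itemize}
\end{lemma}

\begin{proof}
(a) The self-adjoint operator $T_V-T_W$ has the quadratic form $N_V^2-N_W^2$, which gives the first assertion. For the second, note that $\sigma_j(V)$ is the maximum, over $j$-dimensional subspaces of $L^2(B)$, of the minimum of $N_V$ on their unit spheres.

(b) Let $\Pi_J$ be the orthogonal projection onto the first $J$ eigenfunctions of $T_H$. Then $\|(I-\Pi_J)T_V\|\le\sigma_{J+1}\sigma_1$. By self-adjointness, $\|T_V-\Pi_JT_V\Pi_J\|\le2\sigma_{J+1}\sigma_1$ uniformly in $V$, and relative compactness follows. So pointwise convergence of the quadratic forms implies norm convergence, and (a) applies.
\end{proof}

\section{Continuous domain dependence of the residual norms}\label{s3}

\subsection{The modulus of continuity}

We first estimate a fixed step. For two trial spaces, let
\[
\varrho:=\max\{1,\rho(V),\rho(W)\}.
\]

\begin{proposition}\label{fixedk}
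For all trial spaces $V,W$, all $f\in L^2(B)$ and all $k\ge0$,
\[
\bigl|\,\|r_k(V)\|_S-\|r_k(W)\|_S\bigr|\le4(1+P)^7\varrho^k\,d(V,W)\,\|f\| .
\]
\end{proposition}

\begin{proof}
Write $d=d(V,W)$ and introduce the operator $M_V=-ET_V$ on $L^2(B)$. Since $T_VM_V=L_VT_V$, every polynomial $q$ satisfies
\begin{equation}\label{lift}
N_V(q(M_V)f)=\|q(L_V)T_Vf\|_S .
\end{equation}
The same holds for $W$. By \eqref{E}, \eqref{NE} and Lemma~\ref{metric}(a),
\begin{gather}
\|M_V\phi\|\le K_1N_V(\phi),\qquad N_W(M_W\phi)\le\varrho N_W(\phi),\label{M1}\\
N_W\bigl((M_W-M_V)\phi\bigr)\le K_1\|(T_W-T_V)\phi\|\le2Pd\,\|\phi\|.\label{M2}
\end{gather}
Take the polynomials $\psi_j$ of Lemma~\ref{lanczos} for the space $V$, and put
\[
\phi_j=\psi_j(M_V)f,\qquad\phi_j'=\psi_j(M_W)f .
\]

By \eqref{lift}, $N_V(\phi_j)=\nu_j$. So \eqref{rec} and \eqref{M1} yield $\|\phi_{j+1}\|\le K_1\nu_j+\kappa\|\phi_{j-1}\|$. Summing, and using Lemma~\ref{lanczos}(b) with $\nu_0\le\sigma_1\|f\|$, we get
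\begin{equation}\label{Sigma}
\Sigma:=\sum_{j=0}^k\|\phi_j\|\le(1+P^2)(1+P+2P^2+2P^4)\|f\|\le2(1+P)^6\|f\| .
\end{equation}

Next, subtraction of the two recurrences gives
\[
\phi'_{j+1}-\phi_{j+1}=(1-\theta_j)\bigl[M_W(\phi_j'-\phi_j)+(M_W-M_V)\phi_j\bigr]+\theta_j(\phi'_{j-1}-\phi_{j-1}).
\]
Let $D_j=\max_{l\le j}N_W(\phi_l'-\phi_l)$, so that $D_0=0$. Since $0\le\theta_j\le1\le\varrho$, \eqref{M1} and \eqref{M2} imply $D_{j+1}\le\varrho D_j+2Pd\|\phi_j\|$. Hence $D_k\le2Pd\varrho^k\Sigma$.

Finally, let the convex combination $\sum_{j\le k}\alpha_j\psi_j$ be optimal for $V$. It is admissible for $W$, and therefore
\begin{align*}
\|r_k(W)\|_S&\le N_W\Bigl(\sum\alpha_j\phi_j'\Bigr)\le N_W\Bigl(\sum\alpha_j\phi_j\Bigr)+D_k\\
&\le N_V\Bigl(\sum\alpha_j\phi_j\Bigr)+d\Sigma+D_k\le\|r_k(V)\|_S+2(1+P)\varrho^kd\,\Sigma .
\end{align*}
Insert \eqref{Sigma}, and then exchange $V$ and $W$.
\end{proof}

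For $\delta>0$ let $k_*(\delta)=\min\{k\ge0:\mu_k\le\delta\}$. Since $\sigma_j\asymp j^{-1/n}$, we have $\log\mu_k=-\frac kn\log k+O(k)$. Thus
\begin{equation}\label{kstar}
k_*(\delta)=(n+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\to0),
\end{equation}
where the $o(1)$ depends only on $B$, $G$ and $\bw$.

\begin{theorem}\label{main}
Let $V,W$ be any trial spaces, let $T_Vf\ne0$, and let $\delta>0$ satisfy
\[
\delta\ge d(V,W)\,\|f\|/\|T_Vf\|_S .
\]
Then
\begin{equation}\label{mainest}
\sup_{k\ge0}|R_k(V)-R_k(W)|\le5(1+P)^7\,\delta\,\varrho^{\,k_*(\delta)} .
\end{equation}
In particular \eqref{intro} holds for every fixed $\rho\ge\max\{\rho(V),\rho(W)\}$.
\end{theorem}

\begin{proof}
Put $\Delta_k=\|r_k(V)\|_S-\|r_k(W)\|_S$, and note that $|\Delta_0|\le d(V,W)\|f\|$. Since $R_k(W)\le1$, Proposition~\ref{fixedk} gives
\[
|R_k(V)-R_k(W)|=\frac{|\Delta_k-R_k(W)\Delta_0|}{\|T_Vf\|_S}\le5(1+P)^7\varrho^k\delta .
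\]
This settles the indices $k\le k_*(\delta)$. For larger $k$, both $R_k(V)$ and $R_k(W)$ lie in $[0,\delta]$, by Lemma~\ref{lanczos}(c) and monotonicity in $k$. The last assertion follows from \eqref{kstar}.
\end{proof}

\begin{corollary}\label{counts}
Let $\tau\in(0,1)$. If the right side of \eqref{mainest} is at most $(\kappa^{-1/2}-1)\tau$, then the numbers of iterations needed to reach $R_k\le\tau$ on $V$ and on $W$ differ by at most one.
\end{corollary}

\begin{proof}
If $R_k(V)\le\tau$, then $R_k(W)\le\kappa^{-1/2}\tau$, and so $R_{k+1}(W)\le\tau$ by \eqref{onestep}. The same argument applies with $V$ and $W$ exchanged.
\end{proof}

\begin{remark}
The bound \eqref{qk} is Lipschitz for every value of $\rho$. Indeed, $q_k(V)=\prod_{j\le k}g(\sigma_j(V))$, where $g(s)=s(s^2+\tilde K)^{-1/2}$ is increasing and $\tilde K^{-1/2}$-Lipschitz. Changing one factor at a time and using Lemma~\ref{metric}(a), we obtain
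\[
|q_k(V)-q_k(W)|\le\tilde K^{-1/2}\,k\,q_{k-1}(B)\,d(V,W).
\]
The coefficients on the right are summable. So the map in the main theorem of \cite{FKLR} is Lipschitz, even as a map into $\ell^1$.
\end{remark}

\subsection{Sharpness of the estimate}

We show that the loss in \eqref{mainest} occurs for constant coefficients, an affine right-hand side and a rigid translation. In the example, a symmetry hides the largest eigenvalue of $L_V$ from the iteration, and the translation breaks this symmetry.

Fix $n\ge2$ and $\rho>1$, and let $g_j=2^{(j-1)/n}$ and $a_j=g_j^{-1/2}$ for $1\le j\le n$. We take
\begin{gather*}
B=(-1,2)^n,\qquad G=I,\qquad \bw=\beta\mathbf e_1,\qquad \beta=2\pi\rho\,(g_1+\dots+g_n)^{1/2},\\
\Omega_t=\prod_{j=1}^n(0,a_j)+t\mathbf e_n\quad(0\le t<1),\qquad f(x)=x_n-a_n/2 .
\end{gather*}

\begin{theorem}\label{sharp}
For these data, $\rho(\Omega_t)=\rho$, $d(\Omega_t,\Omega_0)\le t$, and
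\[
\limsup_{t\to0}\ \frac{\log\log(1/t)}{\log(1/t)}\,\log\Bigl(\frac1t\sup_k|R_k(\Omega_t)-R_k(\Omega_0)|\Bigr)=n\log\rho .
\]
In particular, $t\mapsto(R_k(\Omega_t))_k\in\ell^\infty$ is not Lipschitz at $t=0$.
\end{theorem}

\begin{proof}
Translation by $t\mathbf e_n$ preserves $\|u\|_S$ and moves $u$ by at most $t\|u\|_S$ in $L^2$. Hence $d(\Omega_t,\Omega_0)\le t$, and $\rho(\Omega_t)$ does not depend on $t$. Once $\rho(\Omega_0)=\rho$ is known, Theorem~\ref{main} gives the inequality ``$\le$''.

Below, $T$, $L$, $r_k$ and the objects of Lemma~\ref{lanczos} refer to $\Omega_0$, and we complexify when speaking of eigenfunctions. The positive constants $c,C$ depend only on $n$ and $\rho$.

\smallskip\noindent\emph{Step 1: the spectrum.}
For real $\tau\ne0$, the equation $Lu=i\tau u$ means $-\Delta u+2i\alpha\partial_1u=0$, where $\alpha=-\beta/(2\tau)$. The substitution $u=e^{i\alpha x_1}v$ turns it into $-\Delta v=\alpha^2v$. For $\ell\in\{1,2,\dots\}^n$ put
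\[
\omega_\ell=\Bigl(\sum_jg_j\ell_j^2\Bigr)^{1/2},\qquad\tau_\ell=\frac{\beta}{2\pi\omega_\ell},\qquad
u_\ell=e^{-i\pi\omega_\ell x_1}\prod_j\sin\frac{\pi\ell_jx_j}{a_j}.
\]
The nonzero eigenvalues of $L$ are thus $\pm i\tau_\ell$, with eigenfunctions $u_\ell$ and $\overline{u_\ell}$, and $\|u_\ell\|_S=c\,\omega_\ell$. The $g_j$ are linearly independent over $\mathbb Q$, so these eigenvalues are simple. The largest $\tau_\ell$ is $\tau_{(1,\dots,1)}=\rho$.

A nonzero number $\sum c_jg_j$ with integers $|c_j|\le M$ is an algebraic integer. Its norm from $\mathbb Q(2^{1/n})$ is a nonzero integer, and its conjugates have modulus at most $2nM$. Hence its modulus is at least $(2nM)^{1-n}$. Applying this to $\omega_\ell^2-j^2$ for the nearest integer $j$ to $\omega_\ell$, and to $\omega_\ell^2-\omega_{\ell'}^2$, we find
\begin{equation}\label{dioph}
\dist(\omega_\ell,\mathbb Z)\ge c\,\omega_\ell^{-C},\qquad
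|\omega_\ell-\omega_{\ell'}|\ge c\max\{\omega_\ell,\omega_{\ell'}\}^{-C}\quad(\ell\ne\ell').
\end{equation}
Since $a_1=1$, the integral of the $x_1$-factor of $u_\ell$ has modulus
\begin{equation}\label{x1}
\frac{\ell_1\,|1-(-1)^{\ell_1}e^{-i\pi\omega_\ell}|}{\pi(\omega_\ell^2-\ell_1^2)}\ge c\,\omega_\ell^{-C}.
\end{equation}
Call $\ell$ \emph{active} if $\ell_n$ is even and $\ell_j$ is odd for $1<j<n$. For active $\ell$, the other one-dimensional integrals in $(f,u_\ell)$ have moduli $2a_j/(\pi\ell_j)$ for $1<j<n$, and $a_n^2/(\pi\ell_n)$. As $\langle r_0,u_\ell\rangle_S=(f,u_\ell)$, every polynomial $q$ satisfies
\begin{equation}\label{weight}
\|q(L)r_0\|_S\ge c\,\omega_\ell^{-C}|q(i\tau_\ell)|\qquad(\ell\text{ active}).
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound for the residuals.}
We claim that
\begin{equation}\label{lower}
\log\|r_k\|_S\ge-\bigl(\tfrac1n+o(1)\bigr)k\log k\qquad(k\to\infty).
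\end{equation}
Let $\Lambda=Ak^{1/n}$. If the constant $A$ is large enough, there are $k+1$ active indices with $\omega_\ell\in[\Lambda,2\Lambda]$. Denote their frequencies by $\omega^0,\dots,\omega^k$ and the corresponding eigenvalues $i\tau_\ell$ by $z_0,\dots,z_k$. Then $|z_l-z_j|\ge c|\omega^l-\omega^j|/\Lambda^2$.

Fix $l$. Counting lattice points in an ellipsoidal shell shows that at most $Ck/\log k$ indices $j$ have $|\omega^l-\omega^j|\le\Lambda/\log\Lambda$. For these, with $j\ne l$ and $k$ large, \eqref{dioph} gives $|z_l-z_j|\ge k^{-C}$. For the others, $|z_l-z_j|\ge c/(\Lambda\log\Lambda)$. Thus, for large $k$,
\[
\prod_{j\ne l}|z_l-z_j|\ge e^{-Ck}(\Lambda\log\Lambda)^{-k}.
\]
If $\deg q\le k$ and $q(1)=1$, then Lagrange interpolation and \eqref{weight} yield
\[
1\le\sum_{l=0}^k|q(z_l)|\prod_{j\ne l}\frac{|1-z_j|}{|z_l-z_j|}\le e^{Ck}(\Lambda\log\Lambda)^k\,\|q(L)r_0\|_S .
\]
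This proves \eqref{lower}. In particular, no $\nu_j$ vanishes.

\smallskip\noindent\emph{Step 3: nearly optimal polynomials are large at $i\rho$.}
The reflection $x_n\mapsto a_n-x_n$ is an isometry of $H^1_0(\Omega_0)$ that commutes with $L$. The vector $r_0$ is odd, whereas the eigenfunctions for $\pm i\rho$ are even. So the restriction of $L$ to odd functions has norm $\rho'<\rho$.

By \eqref{tri}, $\pi_j$ is the characteristic polynomial of the compression $J_j$ of $L$ to the span of the Lanczos vectors $x_0,\dots,x_{j-1}$. This matrix is skew-symmetric and has norm at most $\rho'$. By Cramer's rule, $\pi_{j-1}(z)/\pi_j(z)$ is a diagonal entry of $(z-J_j)^{-1}$. It is therefore bounded in $j$ for $z=1$ and for $z=i\rho$. Also $b_j=\langle Lx_{j-1},x_j\rangle_S\to0$, because $L$ is compact. Now \eqref{monic} shows that $\pi_{j+1}(z)/\pi_j(z)\to z$ at both points. With $y_j=|\psi_j(i\rho)|>0$, we conclude that
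\begin{equation}\label{ratios}
y_{j+1}/y_j\to\rho,\qquad\nu_{j+1}/\nu_j\to0 .
\end{equation}

Let $q=\sum_{j\le k}\alpha_j\psi_j$ satisfy $q(1)=1$ and $\|q(L)r_0\|_S\le2\|r_k\|_S$. Since $\|r_k\|_S\le\nu_k$, orthogonality gives $|\alpha_j|\le2\nu_k/\nu_j$. By \eqref{ratios}, uniformly in such $q$, we have $\sum_{j<k}|\alpha_j|=o(1)$, and hence $\alpha_k=1+o(1)$. Moreover $y_j\le Cy_k$ for $j\le k$. It follows that, for all large $k$,
\begin{equation}\label{large}
|q(i\rho)|\ge y_k/2 .
\end{equation}

\smallskip\noindent\emph{Step 4: breaking the symmetry.}
Translating $\Omega_t$ back to $\Omega_0$ replaces $f$ by $f+t$, and hence $r_0$ by $r_0+tT1$. The function $T1$ is even. By \eqref{x1}, its component along the normalized eigenfunction $u_{(1,\dots,1)}$ has modulus $c_0>0$. Even and odd functions are orthogonal, so
\[
\|q(L)(r_0+tT1)\|_S^2\ge\|q(L)r_0\|_S^2+c_0^2t^2|q(i\rho)|^2 .
\]
Choose $t_k=4\|r_k\|_S/(c_0y_k)$, which tends to zero. For large $k$ and every admissible $q$, either the first term on the right exceeds $4\|r_k\|_S^2$, or \eqref{large} holds and the second term is at least $4\|r_k\|_S^2$. Thus $\|r_k(\Omega_{t_k})\|_S\ge2\|r_k\|_S$. Since $\|r_0(\Omega_{t_k})\|_S\to\|r_0\|_S$, for large $k$ we obtain
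\[
R_k(\Omega_{t_k})-R_k(\Omega_0)\ge\tfrac12R_k(\Omega_0)=c\,t_ky_k .
\]
By \eqref{ratios}, $\log y_k=(\log\rho+o(1))k$. By \eqref{lower}, $\log(1/t_k)\le(\frac1n+o(1))k\log k$, and therefore
\[
k\ge(n-o(1))\frac{\log(1/t_k)}{\log\log(1/t_k)} .
\]
This proves the inequality ``$\ge$''.
\end{proof}

\subsection{Necessity of $\gamma$-convergence}

Relative residuals are invariant under scaling of $r_0$, so it is not evident that they determine the limit space. In fact the first step already does. Here we display the dependence on $f$.

\begin{theorem}\label{converse}
Let $\Omega\subset B$ be an open set on which $\bw$ is not zero a.e., and let $(V_i)$ be any sequence of trial spaces. The following are equivalent:
\begin{itemize}
\item[(a)] $d(V_i,\Omega)\to0$;
\item[(b)] $\sup_k|R_k(V_i,f)-R_k(\Omega,f)|\to0$ for every $f$ with $T_\Omega f\ne0$;
\item[(c)] $R_1(V_i,f)\to R_1(\Omega,f)$ for every $f$ with $T_\Omega f\ne0$.
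\end{itemize}
If $V_i=H^1_0(\Omega_i)$, each of them is equivalent to the $\gamma$-convergence of $\Omega_i$ to $\Omega$.
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Assume (c). By Lemma~\ref{metric}, it suffices to show that every subsequential norm limit $T$ of $T_i:=T_{V_i}$ equals $T_\Omega$. We pass to such a subsequence and consider the quadratic forms
\[
a(f)=(T_\Omega f,f),\qquad b(f)=(T_\Omega ET_\Omega f,ET_\Omega f)=\|L_\Omega T_\Omega f\|_S^2 .
\]
Let $a_i,b_i$ be the same expressions formed with $T_i$, and $\tilde a,\tilde b$ those formed with $T$.

Clearly $a_i(f)\to\tilde a(f)$. The sequence $T_if$ is bounded in $H$, so $Tf\in H$ and $ET_if\rightharpoonup ETf$ in $L^2$. Since $T$ is compact and $T_i\to T$ in norm, $b_i(f)\to\tilde b(f)$. Put $\xi_i=b_i/a_i$, with $\xi_i=0$ where $a_i=0$; then $b_i=\xi_ia_i$ everywhere. By \eqref{onestep}, (c) says that $\xi_i\to b/a$ wherever $a>0$. As $b=0$ wherever $a=0$, we obtain
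\begin{equation}\label{poly}
a\,\tilde b=b\,\tilde a\qquad\text{on }L^2(B).
\end{equation}

The operator $L_\Omega$ is compact and nonzero on an infinite-dimensional space, and the range of $T_\Omega$ is dense in that space. So there are $f_1,f_2$ with $a(f_1),a(f_2)>0$ at which $b/a$ takes different values. Let $F$ be any finite-dimensional subspace containing them. On $F$, the form $a$ is semidefinite of rank at least two, and so it is an irreducible real polynomial. It does not divide $b$, so by \eqref{poly} it divides $\tilde a$. Thus $\tilde a=ca$ on $F$, where $c=\tilde a(f_1)/a(f_1)\ge0$ does not depend on $F$.

Hence $T=cT_\Omega$ and $\tilde b=c^3b$, and \eqref{poly} forces $c^3=c$. If $c=0$, then $\xi_i\le\rho(V_i)^2\le K_1^2\|T_i\|\to0$, which would imply $b\equiv0$. Therefore $c=1$.
\end{proof}

\begin{example}
The perforated ``Ball Pit'' domains of \cite[Section 3.4]{FKLR} converge to a slit square in the Hausdorff sense, but they $\gamma$-converge to the full square. Let $\bw$ be a nonzero constant. By Theorem~\ref{converse}, their residual curves converge uniformly to that of the full square whenever $f$ is not zero on it. For some $f$, already $R_1$ fails to converge to its value on the slit square.
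\end{example}

\section{Geometric estimates on the continuous and the discrete level}\label{s4}

To apply Theorem~\ref{main}, we need bounds for $d$. Write $d(V,W)=\max\{e(V,W),e(W,V)\}$, where
\[
e(V,W)=\sup_{\|\phi\|\le1}\bigl(N_V(\phi)-N_W(\phi)\bigr)\le\sigma_1 .
\]
The quantity $e$ obeys the triangle inequality, increases with $V$, and decreases with $W$.

\begin{lemma}\label{criteria}
\begin{itemize}
\item[(a)] If for each $v\in V$ there is $\hat v\in W$ with $\|\hat v\|_S\le(1+\eta)\|v\|_S$ and $\|v-\hat v\|\le\eta\|v\|_S$, then $e(V,W)\le(1+\sigma_1)\eta$.
\item[(b)] If for each $\phi\in L^2(B)$ and $u=T_V\phi$ there is $\hat u\in V\cap W$ with $\|u-\hat u\|_S^2\le\eta\|\phi\|\|u\|_S$, then $e(V,W)\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\|v\|_S\le1$ we have $(\phi,v)\le(1+\eta)N_W(\phi)+\eta\|\phi\|$. Take the supremum over $v$.

(b) We have $N_W(\phi)^2\ge2(\phi,\hat u)-\|\hat u\|_S^2=N_V(\phi)^2-\|u-\hat u\|_S^2$. If $N_V(\phi)>N_W(\phi)$, it follows that $N_V(\phi)-N_W(\phi)\le\|u-\hat u\|_S^2/\|u\|_S$.
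\end{proof}

\subsection{Deformed trial spaces}

Whenever $G$ is assumed Lipschitz, we extend it to $\R^n$ by composing with the nearest point projection onto $\overline B$. The next result applies to $H^1_0(\Omega)$ and to the transported finite element spaces of \cite[Section 4.1]{FKLR}.

\begin{proposition}\label{deform}
Let $G$ be Lipschitz, and let $F=I+\Theta$, where $\Theta:\R^n\to\R^n$ satisfies $\eta:=\|\Theta\|_\infty+\operatorname{Lip}\Theta\le\frac12$. If $V$ and $V^F=\{u\circ F^{-1}:u\in V\}$ are trial spaces, then $d(V,V^F)\le C\eta$, where $C$ depends only on $B$ and $G$.
\end{proposition}

\begin{proof}
The maps $I+s\Theta$, $0\le s\le1$, are uniformly bi-Lipschitz. We have $DF=I+O(\eta)$ and $G\circ F=G+O(\eta)$. For smooth $u$ we also have $u\circ F-u=\int_0^1\Theta\cdot(\nabla u)\circ(I+s\Theta)\,ds$. Changes of variables and density thus give, for $u\in H$ and with norms taken over $\R^n$,
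\begin{equation}\label{push}
\bigl|\,\|u\circ F^{-1}\|_S-\|u\|_S\bigr|+\|u\circ F^{-1}-u\|\le C\eta\|u\|_S .
\end{equation}
Since also $\|u\|_S\le C\|u\circ F^{-1}\|_S$, Lemma~\ref{criteria}(a) applies in both directions.
\end{proof}

\subsection{Hausdorff perturbations and refined meshes}

Let $d_H(\Omega,\Omega')$ be the Hausdorff distance between $\overline B\setminus\Omega$ and $\overline B\setminus\Omega'$, and let $\Omega^s=\{x:\dist(x,\R^n\setminus\Omega)>s\}$. If $d_H(\Omega,\Omega')\le\ve$, then $\Omega^\ve\subset\Omega'$.

\begin{definition}
Fix $C_I>0$ and let $h\ge0$. A trial space $V'\subset H^1_0(\Omega')$ is an \emph{$h$-space over $\Omega'$} if for each $v\in C_c^\infty(\Omega')$ there is $\hat v\in V'$ that vanishes outside the closed $h$-neighbourhood of $\operatorname{supp}v$ and satisfies $\|\nabla(v-\hat v)\|\le C_Ih\|D^2v\|$.
\end{definition}

The only $0$-space is $H^1_0(\Omega')$. For $n\le3$, Lagrange elements on a shape regular simplicial mesh of size $h$ form an $h$-space. One takes $\hat v$ to be the piecewise linear nodal interpolant, and $C_I$ depends only on the shape regularity \cite[Section 3.1]{Ciarlet}.

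We say that $\Omega$ has the \emph{$(r,\vartheta)$ cone property}, where $r>0$ and $0<\vartheta<\pi/2$, if each $x\in\partial\Omega$ has a unit vector $\xi_x$ with the following property. For every $y\in\overline\Omega$ with $|y-x|<r$, the open cone with vertex $y$, axis $\xi_x$, half-angle $\vartheta$ and radius $r$ lies in $\Omega$. This is the usual description of uniformly Lipschitz families \cite{Chenais}.

\begin{theorem}\label{geom}
Let $\Omega,\Omega'\subset B$ be open, let $d_H(\Omega,\Omega')\le\ve$ with $\ve>0$, and let $V'$ be an $h$-space over $\Omega'$.
\begin{itemize}
\item[(a)] If $G$ is Lipschitz and both sets have the $(r,\vartheta)$ cone property, then
\[
d(\Omega,V')\le C(\ve+h).
\]
\item[(b)] Let $n=2$, and let $\R^2\setminus\Omega$ and $\R^2\setminus\Omega'$ have at most $p$ components each. If $h=0$, or if $G$ is Lipschitz, then
\[
d(\Omega,V')\le\frac{C}{\log(1/(\ve+h))}\qquad(\ve+h\le\tfrac12).
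\]
\end{itemize}
The constants depend only on $B$, $G$, $C_I$ and on $(r,\vartheta)$ or $p$.
\end{theorem}

Part (a) uses the variational translation method of Savar\'e and Schimperna \cite{Savare,SS}. Part (b) is a quantitative form of \v{S}ver\'ak's theorem. Its boundary layer inequality \eqref{collar} is of the type proved in \cite{RS}, and the cutoff argument is in the spirit of \cite{Davies00}.

\begin{proof}
It suffices to bound $e(\Omega,V')$. Indeed, $e(V',\Omega)\le e(\Omega',\Omega)$, and the latter is the case $h=0$ with the two sets exchanged. Since $e\le\sigma_1$, we may assume that $\ve+h$ is small. Let $\phi\in L^2(B)$ and $u=T_\Omega\phi$, so that $\|u\|_S\le\sigma_1\|\phi\|$.

\smallskip
(a) We first construct a bounded Lipschitz field $X$ and a number $t_0>0$, controlled by $B$, $r$ and $\vartheta$, such that
\begin{equation}\label{inward}
\dist(y+tX(y),\R^n\setminus\Omega)\ge t\qquad(y\in\overline\Omega,\ 0<t\le t_0).
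\end{equation}
Take a maximal $r/8$-separated subset $\{x_1,\dots,x_J\}$ of $\partial\Omega$, so that $J\le C$. Put $\chi_i(y)=(1-2|y-x_i|/r)_+$ and $X_0=\sum\chi_i\xi_{x_i}$. Let $y\in\overline\Omega$, $0<s<r/(8(J+1))$ and $|z|\le\frac s4\sin\vartheta$. We claim that $y+sX_0(y)+z\in\Omega$.

This is clear if $\dist(y,\partial\Omega)>r/8$. Otherwise $\chi_{i_0}(y)\ge\frac12$ for some $i_0$. Make the nonzero steps $s\chi_i(y)\xi_{x_i}$ one after another, taking $i_0$ last and adding $z$ to that last step. Each step starts in $\overline\Omega$ at distance less than $r$ from $x_i$, and ends in the corresponding cone. This proves the claim, and \eqref{inward} follows with $X=4X_0/\sin\vartheta$.

Let $t=4(\ve+h)$. For $|z|\le t/2$ put $u_z=u\circ(I+tX+z)^{-1}$, so that $u_z=u_0(\cdot-z)$. By \eqref{inward}, all $u_z$ vanish outside the compact set $\{\dist(\cdot,\R^n\setminus\Omega)\ge t/2\}\subset\Omega^{\ve+h}$. In particular $u_z\in H^1_0(\Omega)$. The equation for $u$ and \eqref{push} give
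\[
\|u_z-u\|_S^2=\|u_z\|_S^2-\|u\|_S^2-2(\phi,u_z-u)\le CZ,\qquad Z:=t\|\phi\|\|u\|_S .
\]
Let $\zeta$ be a standard mollifier of radius $t/2$, and put $v=\int\zeta(z)u_z\,dz\in C_c^\infty(\Omega^{\ve+h})$. Since $\partial_j\nabla v=\int\partial_j\zeta(z)(\nabla u_z-\nabla u)\,dz$, we have
\[
\|v-u\|_S^2\le CZ,\qquad\|D^2v\|^2\le Ct^{-2}Z .
\]
The approximant $\hat v\in V'$ has compact support in $\Omega$. As $h\le t$, it satisfies $\|u-\hat v\|_S^2\le CZ$. Lemma~\ref{criteria}(b) gives $e(\Omega,V')\le Ct$.

\smallskip
(b) We first prove, for bounded measurable $G$ and small $\ve$, that
\begin{equation}\label{logest}
e(\Omega,\Omega^\ve)\le C/\log(1/\ve).
\end{equation}
Let $\eta=\sqrt\ve$, and let $\Gamma$ be the union of the components of $\R^2\setminus\Omega$ of diameter greater than $4\eta$. The other components lie in at most $p$ closed discs of radius $4\eta$, with centres $x_i$. We need two inequalities.

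The first is
\begin{equation}\label{collar}
\int_{\{\dist(\cdot,\Gamma)<s\}}u^2\le400\,s^2\|\nabla u\|^2\qquad(0<s\le\eta).
\end{equation}
To see this, note that every circle of radius $s'\le2s$ centred on $\Gamma$ meets $\Gamma$. A function $v\in C_c^\infty(\Omega)$ vanishes at a point of such a circle, so $\int v^2\le4s'^2\int|\nabla v|^2$ along it. Integrate over $s'$, and sum over the discs of radius $2s$ centred at a maximal $s$-separated subset of $\Gamma$. These discs cover the layer and overlap at most $25$ times. Density gives \eqref{collar}.

The second is
\begin{equation}\label{agmon}
\|u\|_{L^\infty}^2\le C\|\phi\|\|u\| .
\end{equation}
Let $S$ be the Dirichlet realization of $-\ddiv(G\nabla\,\cdot)$ on $\Omega$. Nash's estimate $\|e^{-tS}\|_{L^2\to L^\infty}\le Ct^{-1/2}$ holds on every planar open set, with $C$ depending only on $m$ \cite[Chapter 2]{Davies89}. Apply it to $u=e^{-tS}u+\int_0^te^{-sS}\phi\,ds$ with $t=\|u\|/\|\phi\|$ to get \eqref{agmon}.

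For $0<a<b$, let $l_{a,b}(s)$ equal $1$ for $s\le a$, equal $\log(b/s)/\log(b/a)$ for $a\le s\le b$, and equal $0$ for $s\ge b$. Put
\[
\chi_0=l_{2\ve,\eta}(\dist(\cdot,\Gamma)),\qquad\chi_i=l_{6\eta,\sqrt\eta}(|\cdot-x_i|),\qquad\chi=\max_{i\ge0}\chi_i .
\]
Then $\chi=1$ within distance $2\ve$ of $\R^2\setminus\Omega$, so $\hat u=(1-\chi)u\in H^1_0(\Omega^\ve)$. Testing the equation with $\chi^2u$ gives
\[
\|u-\hat u\|_S^2=(\phi,\chi^2u)+\int u^2\,G\nabla\chi\cdot\nabla\chi .
\]
By \eqref{collar}, H\"older's inequality on the discs and the embedding $H\subset L^4$, the first term is at most $C\eta^{1/4}\|\phi\|\|u\|_S$. For the second term, apply \eqref{collar} on $O(\log(1/\ve))$ dyadic layers, and use \eqref{agmon} on the discs. This yields
\[
\int u^2|\nabla\chi_0|^2\le\frac{C\|u\|_S^2}{\log(1/\ve)},\qquad
\int u^2|\nabla\chi_i|^2\le\frac{2\pi\|u\|_{L^\infty}^2}{\log(1/(6\sqrt\eta))}\le\frac{C\|\phi\|\|u\|_S}{\log(1/\ve)} .
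\]
Now Lemma~\ref{criteria}(b) proves \eqref{logest}. Since $\Omega^\ve\subset\Omega'$, this settles the case $h=0$.

Finally, let $G$ be Lipschitz and put $s=2\ve+\sqrt h$. Mollify $v\in H^1_0(\Omega^s)$ with radius $s/4$ to obtain $\tilde v\in C_c^\infty(\Omega')$. Averaging \eqref{push} over translations gives $\|\tilde v\|_S\le(1+Cs)\|v\|_S$ and $\|\tilde v-v\|\le Cs\|v\|_S$. Moreover $\|D^2\tilde v\|\le Cs^{-1}\|v\|_S$. As $h/s\le s$, the approximant of $\tilde v$ in $V'$ satisfies the hypotheses of Lemma~\ref{criteria}(a) with parameter $Cs$. Hence, by \eqref{logest},
\[
e(\Omega,V')\le e(\Omega,\Omega^s)+e(\Omega^s,V')\le C/\log(1/s)+Cs .
\]
Since $s\le3\sqrt{\ve+h}$, the proof is complete.
\end{proof}

\begin{remark}
For $p\ge2$, the logarithm in (b) cannot be improved as a bound for $d$. Compare a disc punctured at its centre with the same disc minus a concentric closed disc of radius $\ve$. Their first Laplace eigenvalues differ by an amount of order $1/\log(1/\ve)$ \cite{Ozawa}, and Lemma~\ref{metric}(a) applies.
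\end{remark}

Inserting Theorem~\ref{geom} into Theorem~\ref{main} gives explicit rates for the residual curves. In case (a), for fixed $\Omega$ and $f$ with $T_\Omega f\ne0$,
\[
\sup_k|R_k(V')-R_k(\Omega)|\le(\ve+h)^{1-o(1)}\qquad(\ve+h\to0),
\]
and the bound is $C(\ve+h)$ if $\rho(\Omega),\rho(V')\le1$. If no rate is required, all regularity assumptions can be dropped.

\begin{theorem}\label{refined}
Let $G$ be bounded and measurable as in (i). Let $\Omega_i$ converge to $\Omega$ both in $d_H$ and in the sense of $\gamma$-convergence, and let $V_i$ be an $h_i$-space over $\Omega_i$, with $h_i\to0$ and a common constant $C_I$. Then $\lambda_j(V_i)\to\lambda_j(\Omega)$ for every $j$, and
\[
\sup_k|R_k(V_i)-R_k(\Omega)|\to0\qquad\text{whenever }T_\Omega f\ne0 .
\]
\end{theorem}

\begin{proof}
We have $N_{V_i}(\phi)\le N_{\Omega_i}(\phi)\to N_\Omega(\phi)$. Each $v\in C_c^\infty(\Omega)$ belongs to $C_c^\infty(\Omega_i)$ for large $i$, and is therefore a limit in $H$ of elements of $V_i$. By \eqref{N}, $\liminf N_{V_i}(\phi)\ge N_\Omega(\phi)$. Lemma~\ref{metric} gives $d(V_i,\Omega)\to0$ and the convergence of the eigenvalues. Theorem~\ref{main} gives the rest.
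\end{proof}

The eigenvalue statement removes the convexity hypothesis from the theorem on refined meshes in \cite[Section 4.2]{FKLR}, as its authors expected to be possible. The theorem applies to shape regular meshes on the polygonal approximations of the annulus and of the Koch snowflake considered there.

\section{Conclusions and future directions}\label{s5}

For divergence-free convection with symmetric part preconditioning, the GMRES residual curve itself is a continuous function of the trial space wherever the initial residual is nonzero. It is Lipschitz with respect to $d$ as long as the preconditioned convection operators have norm at most one. Beyond this threshold, the optimal general modulus is $\delta^{1-(n\log\rho+o(1))/\log\log(1/\delta)}$. The constants do not depend on the mesh or on the regularity of the boundary, which enter only through $d$, $\rho$ and the size of the initial residual.

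Two questions remain open here. First, we have shown that the logarithmic rate in Theorem~\ref{geom}(b) is optimal for $d$, but we have not proved a matching lower bound for the residual curves. Second, Lemma~\ref{lanczos} relies on skew-adjointness. It would be interesting to identify the constant that replaces $n\log\rho$ for non-normal compact perturbations of the identity, such as those arising when $\ddiv\bw\ne0$.

\end{document}
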